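# Optimal Shrinkage with One or Two Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shrinkage towards three or more smooth restrictions can lower asymptotic risk. This paper finds the largest possible improvement when there are only one or two. The unrestricted estimator is normal with known covariance $V/n$, and the loss is weighted squared error. We optimize over all estimators whose risk nowhere exceeds the unrestricted risk. The restrictions may be nonlinear. The weight matrix may be singular, provided it has rank at least three and gives positive weight to each direction in which the restrictions move the estimator.

With two restrictions, the best reduction in normalized risk along the restricted set is $\sqrt{\det A}\,\log\log n/\log n$ to first order, where $A$ is the matrix in Hansen's targeted shrinkage estimator. With one restriction the best rate is $\sqrt{\log n/n}$, and we characterize every continuous gain profile attainable at that rate. Estimators whose dominance can be read pointwise from Stein's unbiased risk estimate fall short by an unbounded factor.

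We also find the sharp cost of a small gain in the local limit experiment. For a scalar normal mean with unit variance, lowering the risk at zero by $t$ raises the maximum risk by $(1+o(1))\pi^2t^2/(4\log(1/t))$ at best, as $t\to0$.

## 1 Introduction

Let $\hat\theta_n$ estimate $\theta\in\mathbb R^k$, and let $\tilde\theta_n$ be an estimator which imposes $r$ restrictions $h(\theta)=0$. Hansen (2008) proposed the generalized shrinkage estimator

$$\hat\theta_n^*=\hat\theta_n-\min\left\{1,\frac{r-2}{D_n}\right\}(\hat\theta_n-\tilde\theta_n),\tag{1}$$

where $D_n$ is a quadratic distance between the two. He showed that its local asymptotic risk is below that of $\hat\theta_n$, and gave versions for general weight matrices and for nuisance parameters. All of these results need $r>2$. That excludes common sub-models, such as one omitted regressor or one nonlinear constraint.

The condition is usually explained by the admissibility of the normal mean in dimensions one and two. That argument concerns the local limit, where the sub-model is an infinite flat subspace. At a finite sample size, any bounded part of the sub-model looks like a point from far away. If three or more parameters enter the loss, some gain on that part is therefore available at no cost. The question is how much.

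We answer this question in the normal model with known covariance, with exact constants. Two cases illustrate the answer. Take identity covariance and weight matrices, let $k\ge3$, and multiply risk by $n$. Among estimators which are nowhere worse than $\hat\theta_n$, the largest gain that can be guaranteed on the sub-model is asymptotic to

$$\frac{k-2}{\pi}\sqrt{\frac{2\log n}{n}}\qquad\text{for the restriction }|\theta|=1,\tag{2}$$

$$\frac{\log\log n}{\log n}\qquad\text{for any compact sub-model given by two regular restrictions.}\tag{3}$$

The constant in (3) is one, whatever the shape of the sub-model and whatever $k$. Both gains are much larger than the order $1/n$ obtained by shrinking towards a fixed point.

Each formula is a product of two factors. The first is a capacity, which limits the total gain in a neighborhood of the sub-model. The second measures how tightly that total can be concentrated on the sub-model itself. A risk function is a Gaussian convolution, so one might expect the width to be at least one standard error. In fact a small oscillating correction makes it narrower, because the correction affects the gain linearly and its cost is quadratic. We find the exact limit to this concentration, and match it with a lower bound on risk based on a positive quadrature formula.

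Several lines of work are related. The admissibility results are due to Stein (1956) and James and Stein (1961). Brown (1971) connected admissibility with recurrence and with the energy integrals used here. Bock (1985) and Kuriki and Takemura (2000) constructed minimax estimators which shrink towards spheres and smooth convex sets, and George (1986) combined several targets. Hansen (2016) proved an efficiency bound as the shrinkage dimension grows. We know of no earlier sharp bound for one or two restrictions.

Hodges and Lehmann (1952), Efron and Morris (1971) and Bickel (1983, 1984) studied gains bought with an increase in maximum risk. Armstrong, Kline and Sun (2025) compute related trade-offs numerically. The closest work is Bickel (1983), who posed the scalar problem of Section 6. As we recall his result, the cost of a small gain $t$ is $o(t^2)$ but exceeds every higher power of $t$. The observation that the quadratic rate can be beaten is thus his. We obtain the exact rate and constant, without using his result. Brown (1988) and Shao and Strawderman (1994) showed in another problem that some improvements cannot be detected by the unbiased risk estimate. Our concentration constant comes from Turán's extremal problem for the ball (see Gorbachev, 2001), and the quadrature formula is that of Ben Ghanem and Frappier (1998).

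Section 2 sets out the model. Sections 3 and 4 treat one and two restrictions. Section 5 finds the limits of the unbiased risk method. Section 6 returns to the local asymptotic framework. Proofs are in the Appendix.

## 2 Risk Gain and Safe Estimators

Let $W$ be a symmetric weight matrix and write $H(\theta)=\partial h(\theta)'/\partial\theta$.

**Assumption 1**

1. $\hat\theta_n\sim\mathrm N(\theta,V/n)$, *where* $\theta\in\mathbb R^k$ *and* $V>0$ *is known.*
2. $\Theta_0=\{\theta\in O:h(\theta)=0\}$ *is nonempty, where* $O\subset\mathbb R^k$ *is open and* $h:O\to\mathbb R^r$ *is twice continuously differentiable.*
3. $W\ge0$, *and* $H'VWVH>0$ *on* $\Theta_0$.

Assumption 1.3 is Assumption 3.4 of Hansen (2008) for an efficient restricted estimator. It implies that $H$ has rank $r$, and is equivalent to this when $W>0$. A singular $W$ represents nuisance parameters. Hansen's matrix $A$ becomes

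$$A(\theta)=(H'VH)^{-1}H'VWVH.\tag{4}$$

Let $\sigma$ be surface measure on $\Theta_0$ multiplied by $(\det H'VH/\det H'H)^{1/2}$. If $k=r$, surface measure means counting measure.

An estimator $\bar\theta_n$ is any measurable function of $\hat\theta_n$. Its *gain* is

$$\Delta_n(\theta)=\operatorname{tr}(WV)-n\,\mathrm E_\theta(\bar\theta_n-\theta)'W(\bar\theta_n-\theta).$$

Fix a tolerance $\lambda\ge0$. A sequence of estimators is *safe* if

$$\Delta_n(\theta)\ge-\lambda/n\qquad\text{for all }\theta\in\mathbb R^k\text{ and all }n.\tag{5}$$

The leading case is $\lambda=0$, where no increase in risk is allowed anywhere. We use $\lambda>0$ in Section 6, and for that purpose we allow $n$ to be real.

A continuous function $\omega:\Theta_0\to[0,\infty)$ is *attainable at rate* $\gamma_n$ if some safe sequence satisfies

$$\Delta_n(\theta)\ge\gamma_n\,(\omega(\theta)-o(1))$$

uniformly on each compact subset of $\Theta_0$.

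## 3 Shrinkage with One Restriction

Define

$$\mathcal E(u)=\int_{\mathbb R^k}\left(\nabla u'\,VWV\,\nabla u+\frac\lambda4u^2\right)d\theta.$$

**Theorem 1** *Let Assumption 1 hold with $r=1$, and set $\gamma_n=\pi^{-1}\sqrt{2\log n/n}$. For every safe sequence, compact $K\subset\Theta_0$ and $u\in C_c^\infty(\mathbb R^k)$,*

$$\limsup_{n\to\infty}\frac1{\gamma_n}\int_K\Delta_nu^2\,d\sigma\le\mathcal E(u).\tag{6}$$

*A continuous $\omega\ge0$ is attainable at rate $\gamma_n$ if and only if*

$$\int_{\Theta_0}\omega u^2\,d\sigma\le\mathcal E(u)\qquad\text{for all }u\in C_c^\infty(\mathbb R^k).\tag{7}$$

Inequality (6) is a lower bound on average risk. It places no restriction on the form of the estimator. Condition (7) acts as a budget constraint, in which gains on different parts of the sub-model compete. In both examples below, $V=W=I$, $k\ge3$ and $\lambda=0$.

**Example 1** *(Norm restriction)* Let $\Theta_0$ be the unit sphere. The function $v=\min(1,|\theta|^{2-k})$ satisfies $-\nabla^2v=(k-2)\sigma$, so

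$$\mathcal E(u)-(k-2)\int u^2d\sigma=\int v^2|\nabla(u/v)|^2\ge0.$$

Smooth truncations of $v$ approach equality. The largest attainable constant is therefore $k-2$, and together with (6) this gives (2).

**Example 2** *(Exclusion restriction)* Let $h(\theta)=\theta_k$. Dilating $u$ in (7) shows that no positive constant is attainable on the whole hyperplane. The sharp Kato inequality (Herbst, 1977), applied on both half-spaces, says that the best constant in $c\int u^2|\theta|^{-1}d\sigma\le\int|\nabla u|^2$ is

$$c_k=4\,\Gamma(k/4)^2/\Gamma((k-2)/4)^2.$$

By dilation again, $c/(1+|\theta|)$ is attainable exactly when $c\le c_k$.

## 4 Shrinkage with Two Restrictions

**Theorem 2** *Let Assumption 1 hold with $r=2$, and set $\gamma_n=\log\log n/\log n$. For every safe sequence and compact $K\subset\Theta_0$,*

$$\limsup_{n\to\infty}\frac1{\gamma_n}\int_K\Delta_n\,d\sigma\le\int_K\sqrt{\det A}\,d\sigma.\tag{8}$$

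*If $\operatorname{rank}W\ge3$ or $\lambda>0$, then $\omega=\sqrt{\det A}$ is attainable at rate $\gamma_n$.*

With two restrictions there is no competition to first order. A single sequence reaches the bound on all of the sub-model at once. By (8) and Fatou's lemma, no safe sequence has $\liminf\Delta_n/\gamma_n>\sqrt{\det A}$ on a set of positive $\sigma$-measure. Thus $\sqrt{\det A}$ is an efficiency bound.

For $W=V^{-1}$ we have $A=I_2$, which gives (3). For other weights, Hansen's targeted estimator shrinks only if $\operatorname{tr}A>2\lambda_{\max}(A)$, which is impossible when $r=2$. Theorem 2 shows that the gain is then governed by the geometric mean of the eigenvalues of $A$.

The last hypothesis cannot be dropped. If $\operatorname{rank}W=2$ and $\lambda=0$, admissibility in two dimensions rules out any gain.

## 5 Limits of Unbiased Risk Estimation

Write $\bar\theta_n=\hat\theta_n+n^{-1/2}m_n(\sqrt n\,\hat\theta_n)$. The unbiased estimate of the gain (Stein, 1981) is

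$$U_n=-2\operatorname{div}(VWm_n)-m_n'Wm_n.$$

Call a safe sequence *certified* if $U_n\ge-\lambda/n$. We read this inequality in the sense of distributions, so smoothness is not required. Checking the sign of $U_n$ is the standard way to prove dominance, and it is the method of Hansen (2008).

**Theorem 3** *Theorems 1 and 2 remain true if "safe" is replaced throughout by "certified", including in the definition of attainability, and the rates are replaced by*

$$\gamma_n^c=\sqrt{\frac8{\pi n}}\quad(r=1),\qquad\qquad\gamma_n^c=\frac8{\log n}\quad(r=2).$$

The ratios $\gamma_n/\gamma_n^c$ are $\sqrt{\log n/(4\pi)}$ and $(\log\log n)/8$. Both diverge, so no certified sequence is efficient. They diverge very slowly, however. Theorems 1 and 2 identify limits, and should not be used as numerical approximations at ordinary sample sizes.

## 6 Asymptotic Cost of Shrinkage

In Hansen's local framework, $\theta_n=\theta_0+n^{-1/2}\delta$ and $\sqrt n(\hat\theta_n-\theta_0)$ converges in distribution to $X\sim\mathrm N(\delta,V)$. The restriction becomes $H'\delta=0$, with $H$ a fixed $k\times r$ matrix of rank $r$. An estimator $\bar\delta(X)$ has gain

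$$\Delta(\delta)=\operatorname{tr}(WV)-\mathrm E_\delta(\bar\delta-\delta)'W(\bar\delta-\delta).$$

The best gain on the sub-model, when risk may rise by at most $\varepsilon$ elsewhere, is

$$\Delta^*(\varepsilon)=\sup_{\bar\delta}\left\{\inf_{H'\delta=0}\Delta(\delta)\ :\ \inf_\delta\Delta(\delta)\ge-\varepsilon\right\}.$$

Here $r$ and $W\ge0$ are arbitrary. With nuisance parameters, $A$ can have rank one or two even when $r$ is large.

**Theorem 4** *Suppose $A$ in (4) has rank $d\in\{1,2\}$, with nonzero eigenvalues $a_1,\dots,a_d$. As $\varepsilon\to0$,*

$$\Delta^*(\varepsilon)\sim\frac1\pi\sqrt{2a_1\varepsilon\log(1/\varepsilon)}\quad(d=1),\qquad\Delta^*(\varepsilon)\sim\sqrt{a_1a_2}\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}\quad(d=2).$$

*These values are attained to first order by rules $X+m(H'X)$ with $m$ continuous.*

The function $m$ depends on $V$, $W$, $H$ and $\varepsilon$. By continuous mapping, the rule describes the limit law of $\hat\theta_n+n^{-1/2}m(\sqrt n\,h(\hat\theta_n))$ for any asymptotically normal $\hat\theta_n$ in Hansen's framework.

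The case $k=r=V=W=1$ is Bickel's problem. Inverting the first formula, the least increase in maximum risk that buys a gain $t$ at zero is

$$\varepsilon\sim\frac{\pi^2t^2}{4\log(1/t)}\qquad(t\to0).$$

Soft thresholding has $\varepsilon\sim\pi t^2/8$.

In this scalar problem an efficient rule must sometimes move *away* from the restriction. Suppose instead that $xm(x)\le0$ for all $x$, as holds for any convex average such as (1). The bias $b$ satisfies $2b'\le\varepsilon-b^2$ on the whole line, by (9) below. This forces $|b|\le\sqrt\varepsilon$, since otherwise $b$ would blow up at a finite point. Hence

$$2\sqrt\varepsilon\ge b(-1)-b(1)=-2e^{-1/2}\,\mathrm E_0[m(X)\sinh X]\ge e^{-1/2}\Delta(0),$$

and the gain is only $O(\sqrt\varepsilon)$.

## 7 Appendix

The change of variable $\theta\mapsto V^{-1/2}\theta$ preserves gains and $A$, and multiplies $\sigma$ and $\mathcal E$ by the same constant. We therefore take $V=I$.

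Put $L=\sqrt n$, $x=L\theta$, $X=L\hat\theta_n\sim\mathrm N(x,I)$ and $\varepsilon=\lambda/L^2$. Let $S=L\Theta_0$, with surface measure again written $\sigma$, and let $T_y$ be its tangent space at $y$. Write $D=W^{1/2}\nabla$ and

$$\mathcal E_L(u)=\int|Du|^2+\frac\varepsilon4\int u^2,\qquad\text{so that}\qquad\mathcal E_L(u(\cdot/L))=L^{k-2}\mathcal E(u).$$

Let $\phi_a$ be the $\mathrm N(0,aI)$ density and $\phi=\phi_1$. For an estimator with bounded risk, put $g(X)=W^{1/2}(L\bar\theta_n-X)$. Expanding the loss shows that its gain, as a function of $x$, is

$$\Delta[g]=-2D\cdot b-Q,\qquad b=\phi*g,\qquad Q=\phi*|g|^2\ge|b|^2.\tag{9}$$

Conversely, projecting any field $g$ on the range of $W$ preserves $D\cdot g$ and does not increase $|g|$. It thus yields an estimator with gain at least $\Delta[g]$.

Define

$$\kappa=\frac1L,\quad\tau=\frac1{2\pi}\quad(r=1),\qquad\qquad\kappa=\frac{2\pi}{\log L},\quad\tau=\frac1{16\pi}\quad(r=2),$$

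and $\ell=\log(1/\kappa)$. In both cases

$$\gamma_n\sim4\tau\kappa\ell^{r/2},\qquad\gamma_n^c=4\kappa(2\pi)^{-r/2},\qquad1/L=o(\gamma_n),\qquad\varepsilon=o(\kappa).\tag{10}$$

Let $P$ be the convolution of $\phi$ with the probability density proportional to $(1+|z|)^{-k-2}$. Both $P$ and $P*\phi$ are bounded above and below by positive multiples of $(1+|z|)^{-k-2}$. The Fourier transform is $\hat f(\xi)=\int e^{-i\xi'z}f(z)dz$. Limits are taken as $L\to\infty$, and constants $C$ do not depend on $L$.

The first two lemmas relate gains to the energy $\mathcal E_L$, in the manner of Brown (1971).

**Lemma 1** *Suppose $\bar\Delta=\Delta[g]+\varepsilon\ge0$ and $\varepsilon\le1$. Then $Q$, $\bar\Delta$ and $|\nabla\bar\Delta|$ are bounded by a constant depending only on $W$. For Lipschitz $u$ with compact support,*

$$\int\bar\Delta u^2\le4\mathcal E_L(u),\qquad\int Qu^2\le16\mathcal E_L(u).$$

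**Proof:** The risk is bounded, so $Q$ is bounded. Hence the integrals of $|g|^2$ over unit balls are uniformly bounded, and (9) can be differentiated to bound $\bar\Delta$ and its gradient. Integration by parts gives, for $t>0$,

$$\int(\Delta[g]+Q)u^2=4\int u\,b'Du\le t\int Qu^2+\frac4t\int|Du|^2.$$

Take $t=1$ for the first inequality. Take $t=1/2$ and use $\Delta[g]\ge-\varepsilon$ for the second. ■

**Lemma 2** *Let $q\ge0$ be bounded and Lipschitz, with $\int qu^2\le4\mathcal E_L(u)$ for all $u\in C_c^\infty$. There is a field $g_0$ such that $-2D\cdot g_0-|g_0|^2\ge q-\varepsilon$ as distributions, and $\Delta[g_0]\ge\phi*q-\varepsilon$. If $W>0$, it can be taken continuous.*

**Proof:** We use the Allegretto–Piepenbrink theorem (Simon, 1982, Theorem C.8.1), together with elliptic regularity. If $W>0$, $p$ is bounded and Lipschitz, and $\int pu^2\le\int\nabla u'W\nabla u$ on $C_c^\infty(\mathbb R^k)$, then $-\operatorname{div}(W\nabla v)=pv$ has a positive $C^2$ solution.

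For $W>0$, take $p=(q-\varepsilon)/4$ and $g_0=2D\log v$. Then

$$-2D\cdot g_0-|g_0|^2=q-\varepsilon.$$

Testing against the square of a cutoff function, as in Lemma 1, bounds the integrals of $|g_0|^2$ over unit balls. The bound depends only on $k$, $\|W\|$ and $\varepsilon$.

For singular $W$, apply this to $W+I/j$ and take a weak limit in $L^2_{\rm loc}$ along a subsequence. Lower semicontinuity gives the distributional inequality and preserves the local bounds. In both cases those bounds allow convolution with $\phi$. ■

**Lemma 3** *Let $K\subset\Theta_0$ be compact.*

(a) *Every ball of radius $t$ meets $LK$ in a set of $\sigma$-measure at most $Ct^{k-r}$.*

(b) *Within any fixed distance of $y\in LK$, the set $S$ is a graph over $y+T_y$ with height and slope $O(1/L)$, uniformly in $y$.*

(c) *If $w\ge0$ is a Schwartz function whose integral over every affine plane of codimension $r$ is at most $c$, then $\sup_x\int_{LK}w(x-y)\,d\sigma(y)\le c+o(1)$.*

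**Proof:** Cover $K$ by finitely many charts in which $\Theta_0$ is a graph with bounded first and second derivatives. Rescaling gives (a) and (b). For (c), part (a) makes the contribution of $|x-y|>t$ uniformly small when $t$ is large. If the remaining ball meets $LK$, apply (b) at a point of the intersection. ■

The next lemma identifies $\tau$ as the greatest possible height of a probability density whose Fourier transform is supported in the unit ball.

**Lemma 4** *Let $r\in\{1,2\}$, and let $\mathcal B$ be the Schwartz functions on $\mathbb R^r$ whose Fourier transforms are supported in the unit ball.*

(a) *For each $\eta>0$ there is a radial probability density $f\in\mathcal B$ with $f(0)\ge(1-\eta)\tau$.*

(b) *There is a positive measure $\Lambda$ of polynomial growth, with an atom of mass $1/\tau$ at zero, such that $\int f\,d\Lambda=\int f$ for all $f\in\mathcal B$.*

**Proof:** For (a), take $f=\psi^2/\int\psi^2$, where $\hat\psi$ is smooth and radial and approximates from below the indicator of the ball of radius $1/2$. By Plancherel's identity, $f(0)$ approaches $(2\pi)^{-r}$ times the volume of that ball, which is $\tau$.

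For (b) with $r=1$, Poisson summation gives $\int f=2\pi\sum_{j\in\mathbb Z}f(2\pi j)$. For $r=2$, the formula of Ben Ghanem and Frappier (1998), as given in Cohn (2002, Theorem 3.1), states that for radial $f\in\mathcal B$,

$$\int f=16\pi f(0)+16\pi\sum_{j\ge1}\frac{f(2z_j)}{J_0(z_j)^2}.$$

Here $z_j$ are the positive zeros of the Bessel function $J_1$, and $f(2z_j)$ is the value at radius $2z_j$. The radii and weights grow linearly in $j$. Spread each weight uniformly over its circle. Averaging over rotations then extends the identity to all of $\mathcal B$. ■

The following lemma is the bound on gains.

**Lemma 5** *Let $\chi\ge0$ be Lipschitz with compact support in $\Theta_0$, and put $R=\kappa^{-1/2}$. Let $u_L$ be Lipschitz functions with compact support such that*

$$u_L(x)^2\ge\chi(y/L)\ \text{ for }y\in S,\ |x-y|\le R,\qquad\mathcal E_L(u_L)\le(c+o(1))\kappa L^{k-r}.$$

*Then every safe sequence has $\limsup\gamma_n^{-1}\int_{\Theta_0}\chi\Delta_n\,d\sigma\le c$.*

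**Proof:** Fix $\eta\in(0,1)$ and define $\Omega$ by $(1-\eta)^2\Omega^2=(1+\eta)\ell$. Let $K=\operatorname{supp}\chi$. All estimates below are uniform in $y\in LK$.

*Step 1: a measure with no low frequencies.* Take $w=\psi^2$ on $\mathbb R^k$, where $\hat\psi\ge0$ is smooth, radial and supported in the ball of radius $\eta/2$. Normalize $w$ to have integral one over subspaces of codimension $r$. Since $\hat w\ge0$, its integral over any affine plane of that codimension is at most one.

Let $\Lambda_y$ be the product of Lebesgue measure on $T_y$ and $\Lambda$ on $T_y^\perp$. Let $\nu_y$ be the image of the signed measure $w(z)(\Lambda_y(dz)-dz)$ under $z\mapsto z/\Omega$.

If $|\xi|\le1-\eta$, then integrating $w(z)e^{-i\xi'z}$ along $T_y$ gives a function in $\mathcal B$. By Lemma 4(b), $\hat\nu_y$ therefore vanishes on $\{|\xi|^2\le(1+\eta)\ell\}$. Each moment of $|\nu_y|$ is bounded, and hence so is each derivative of $\hat\nu_y$. Fourier inversion shows that $\rho_y=\phi*\nu_y$ satisfies

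$$|\rho_y|+|\nabla\rho_y|\le C\ell^Ce^{-(1+\eta)\ell/2}P=o(\sqrt\kappa)\,P.$$

*Step 2: a pointwise inequality.* The total mass of $\nu_y$ is zero, so (9) gives

$$\int\bar\Delta(y+z)\,d\nu_y(z)=\int\left[2g(x)'D\rho_y(x-y)-|g(x)|^2\rho_y(x-y)\right]dx.$$

We have $P*|g|^2\le C\,P*Q\le C$. By Cauchy–Schwarz, the right side is at most

$$o(\sqrt\kappa)\,(P*Q(y))^{1/2}\le o(1)\,(\kappa+P*Q(y)).$$

Since $\bar\Delta\ge0$, we may discard all of $\Lambda$ except its atom at zero. This yields

$$\frac1{\tau\Omega^r}\int_{T_y}w(t)\bar\Delta(y+t/\Omega)\,dt\le\Omega^{k-r}\int w(\Omega(x-y))\bar\Delta(x)\,dx+o(1)\int P(x-y)Q(x)\,dx+o(\kappa).\tag{11}$$

Both integrals on the right may be restricted to $|x-y|\le R$, at a further cost $o(\kappa)$. This holds because $\bar\Delta$ and $Q$ are bounded, $w$ decays rapidly, and $\int_{|z|>R}P=O(\kappa)$.

*Step 3: integration over the sub-model.* Multiply (11) by $\chi(y/L)$ and integrate over $LK$. On the right use $\chi(y/L)\le u_L(x)^2$, Lemma 3(c) at scale $\Omega L$, and Lemma 3(a). By Lemma 1, the result is at most

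$$(1+o(1))\int\bar\Delta u_L^2+o(1)\int Qu_L^2+o(\kappa L^{k-r})\le(4c+o(1))\kappa L^{k-r}.$$

For the left side, choose a smooth radial $w_0$ with compact support, such that $0\le w_0\le w$ and $\int_{T_y}w_0\ge1-\eta$. Both $\bar\Delta$ and $\chi$ are bounded and Lipschitz. Lemma 3(b) at scale $\Omega L$ therefore gives

$$\int_{T_y}w(t)\bar\Delta(y+t/\Omega)\,dt\ge\Omega^{k-r}\int_Sw_0(\Omega(y'-y))\bar\Delta(y')\,d\sigma(y')-O(1/L),$$

and, for $y'\in LK$,

$$\Omega^{k-r}\int_Sw_0(\Omega(y'-y))\chi(y/L)\,d\sigma(y)\ge(1-\eta)\chi(y'/L)-O(1/L).$$

Exchange the order of integration and divide by $L^{k-r}$. We obtain

$$(1-\eta)\int_{\Theta_0}\chi\Delta_n\,d\sigma\le(4c+o(1))\tau\kappa\Omega^r+O(1/L).$$

Now use (10) and let $\eta\to0$. ■

The next lemma is the matching construction. For a continuous $\omega\ge0$ with compact support in $\Theta_0$, let $\mu$ be the measure $\kappa\,\omega(y/L)\,d\sigma(y)$ on $S$. Consider the condition that, for each fixed $a>0$ and all large $L$,

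$$\int(\phi_a*\mu)\,u^2\le\mathcal E_L(u)\qquad\text{for all }u\in C_c^\infty.\tag{12}$$

**Lemma 6** *If (12) holds, then $\omega$ is attainable at rate $\gamma_n$.*

**Proof:** Fix $\eta\in(0,1)$. Put $\beta=2+1/\eta$ and $\Omega^2=(1-\eta)\ell$.

*Step 1: a diffuse gain.* Let

$$q=4\left[(1-\eta)\phi_{\beta-1}+\eta P\right]*\mu.$$

The bracket is a mixture of translates of $\phi$, and $\mathcal E_L$ is translation invariant. So (12) with $a=1$ gives $\int qu^2\le4\mathcal E_L(u)$. Lemma 2 provides $g_0$ with

$$\Delta[g_0]\ge4(1-\eta)\,\phi_\beta*\mu+4\eta\,\phi*P*\mu-\varepsilon.\tag{13}$$

We will concentrate the first term and use the second to pay for doing so.

*Step 2: a concentrated kernel.* For $y\in\operatorname{supp}\mu$, let the columns of $N_y$ be an orthonormal basis of $T_y^\perp$. Define

$$E_y=WN_y(N_y'WN_y)^{-1},\qquad\Pi_y=I-E_yN_y'.$$

These matrices are uniformly bounded by Assumption 1.3, and $\Pi_y$ is an oblique projection onto $T_y$. Let $p_y$ be the density on $T_y$ of $\mathrm N(0,\beta\Pi_y\Pi_y')$. With $f$ from Lemma 4(a), set

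$$F_y(z)=p_y(\Pi_yz)\,\Omega^rf(\Omega N_y'z)\ge0.$$

This does not depend on the choice of basis. The map $(t,v)\mapsto t+E_yv$ from $T_y\times\mathbb R^r$ to $\mathbb R^k$ has Jacobian one, so

$$\hat F_y(\xi)=e^{-\beta|\Pi_y'\xi|^2/2}\,\hat f(E_y'\xi/\Omega).$$

*Step 3: deconvolution.* Define $\Phi_y$ by

$$\hat\Phi_y(\xi)=e^{|\xi|^2/2}\left(\hat F_y(\xi)-e^{-\beta|\xi|^2/2}\right),$$

so that $\phi*\Phi_y=F_y-\phi_\beta$. We have $\xi=\Pi_y'\xi+N_yE_y'\xi$, and $|E_y'\xi|\le\Omega$ on the support of $\hat F_y$. On that support, therefore,

$$|\xi|^2-\beta|\Pi_y'\xi|^2\le(1+\eta)\Omega^2-|\Pi_y'\xi|^2=(1-\eta^2)\ell-|\Pi_y'\xi|^2.$$

It follows that each Schwartz seminorm of $\hat\Phi_y$ is at most $C\ell^C\kappa^{-(1-\eta^2)/2}=o(\kappa^{-1/2})$, uniformly in $y$.

If $W\xi=0$, then $E_y'\xi=0$ and $\Pi_y'\xi=\xi$, so $\hat\Phi_y(\xi)=0$. Split $\xi=(\xi_1,\xi_2)$ along the range and kernel of $W$, and let $\zeta$ be a smooth cutoff equal to one near zero. Then $\hat\Phi_y(\xi)$ is the inner product of $\xi_1$ with the Schwartz field

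$$\zeta(\xi_1)\int_0^1\nabla_1\hat\Phi_y(t\xi_1,\xi_2)\,dt+(1-\zeta(\xi_1))\,\hat\Phi_y(\xi)\frac{\xi_1}{|\xi_1|^2}.$$

Since $W^{1/2}$ is invertible on its range, Fourier inversion gives a real Schwartz field $\Psi_y$, continuous in $y$, with

$$-2D\cdot\Psi_y=\Phi_y,\qquad|\Psi_y|\le o(\kappa^{-1/2})\,P.$$

*Step 4: the estimator.* Put

$$g_1(x)=4(1-\eta)\int\Psi_y(x-y)\,d\mu(y),\qquad g=(1-\eta)(g_0+g_1).$$

Lemma 3(a) gives $P*\mu\le C\kappa$. Hence $|g_1|^2\le o(1)\,P*\mu$ uniformly on $\mathbb R^k$. By convexity, $|g|^2\le(1-\eta)(|g_0|^2+\eta^{-1}|g_1|^2)$, so

$$\Delta[g]\ge(1-\eta)\left\{\Delta[g_0]+4(1-\eta)\int(F_y-\phi_\beta)(\cdot-y)\,d\mu(y)-o(1)\,\phi*P*\mu\right\}.$$

Insert (13). For all large $L$ and every $x\in\mathbb R^k$,

$$\Delta[g](x)\ge4(1-\eta)^2\int F_y(x-y)\,d\mu(y)-\varepsilon\ge-\varepsilon.\tag{14}$$

For the remaining values of $L$ take $g=0$. The sequence is safe.

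*Step 5: its gain.* Let $x=L\theta$ with $\theta\in\operatorname{supp}\omega$. Restrict the integral in (14) to $|y-x|\le t$. By Lemma 3(b), $\Omega N_y'(x-y)\to0$ there, and $S$ approaches $x+T_x$. Letting $L\to\infty$ and then $t\to\infty$ gives

$$\int F_y(x-y)\,d\mu(y)\ge\kappa\Omega^r\left(f(0)\,\omega(\theta)-o(1)\right)$$

uniformly in $\theta$. By (10) and (14), $(1-\eta)^4\omega$ is attainable. Finally, let $\eta$ tend to zero sufficiently slowly with $L$. ■

The same diagonal argument shows that a locally uniform limit of attainable functions is attainable. It therefore suffices to treat compactly supported $\omega$.

**Lemma 7** *Let $r=2$, and suppose $s=\operatorname{rank}W\ge3$ or $\lambda>0$. If $\omega$ has compact support $K$ and $\omega\le(1-\eta)\sqrt{\det A}$ for some $\eta\in(0,1)$, then (12) holds.*

**Proof:** Write $W=BB'$ with $B$ of size $k\times s$, and put $q=\phi_a*\mu$. Let $G_t$ be the $\mathrm N(0,2tI_s)$ density, and define

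$$v(x)=\int_0^\infty e^{-\varepsilon t/4}I_t(x)\,dt,\qquad I_t(x)=\int_{\mathbb R^s}G_t(z)\,q(x+Bz)\,dz.$$

On each plane $x+B\mathbb R^s$, the function $v$ equals $\mathcal Gq$, where $\mathcal G=(-\nabla_z^2+\varepsilon/4)^{-1}$.

It suffices to show that $v\le1$. The Schur test with the function $q^{1/2}$ then gives $\|q^{1/2}\mathcal Gq^{1/2}\|\le1$ on $L^2(\mathbb R^s)$. This is the inequality $\int qu^2dz\le\int(|\nabla_zu|^2+\varepsilon u^2/4)\,dz$. Integrating it over parallel planes gives (12).

Let $S_x=\{z:x+Bz\in LK\}$. Since $H'B$ has rank two, $S_x$ lies in a submanifold of $\mathbb R^s$ of codimension two, with surface measure $\sigma_x$. The coarea formula gives, for $\psi\ge0$,

$$\int_{\mathbb R^s}\int_{LK}\psi(y,z)\sqrt{\det A(y/L)}\,d\sigma(y)\,dz=\int_{\mathbb R^k}\int_{S_{x'}}\psi(x'+Bz,z)\,d\sigma_{x'}(z)\,dx'.$$

Here $\sqrt{\det A}$ is the ratio of the Jacobians $(\det H'WH)^{1/2}$ and $(\det H'H)^{1/2}$. Taking $\psi=G_t(z)\phi_a(x+Bz-y)$ yields

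$$I_t(x)\le(1-\eta)\,\kappa\sup_{x'}\int_{S_{x'}}G_t\,d\sigma_{x'}.$$

By the implicit function theorem with parameters, $K$ has a finite cover in which all its sections are graphs with uniformly bounded first and second derivatives. Lemma 3 thus holds uniformly over the sections. We bound $I_t$ on three ranges.

- For $t\le1$, we have $I_t\le\sup q\le C\kappa$.
- Lemma 3(c) at scale $L/\sqrt t$ gives $t_0>0$ such that $I_t\le(1-\eta)(1+\eta)\kappa/(4\pi t)$ for $t\le t_0L^2$.
- For $t>t_0L^2$, the total area of a section gives $I_t\le C\kappa L^{s-2}t^{-s/2}$.

Hence

$$v\le C\kappa+(1-\eta^2)\,\kappa\,\frac{\log(t_0L^2)}{4\pi}+C\kappa\int_{t_0}^\infty e^{-\lambda t/4}t^{-s/2}dt.$$

The last integral is finite by hypothesis, so the right side tends to $1-\eta^2$. ■

**Proof of Theorem 1:** Given $K$ and $u$, let $\chi=u^2\chi_K$, where $\chi_K$ is Lipschitz with compact support in $\Theta_0$ and $1_K\le\chi_K\le1$. Let $\zeta\ge0$ be a smooth cutoff equal to one near $\operatorname{supp}u$. Since $R/L\to0$, the functions

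$$u_L(x)=(|u|+\eta\zeta)(x/L)$$

satisfy the conditions of Lemma 5 for large $L$, with $c=\mathcal E(|u|+\eta\zeta)$. As $\Delta_n\ge-\varepsilon$ and $\varepsilon=o(\gamma_n)$, the left side of (6) is at most this value. Letting $\eta\to0$ proves (6). Letting $K$ increase to $\Theta_0$ then shows that (7) is necessary.

Conversely, suppose (7) holds. After multiplying by a cutoff, we may assume that $\omega$ has compact support. Rescaling (7) gives $\int u^2d\mu\le\mathcal E_L(u)$. Averaging over translates of $u$ gives (12), and Lemma 6 applies. ■

**Proof of Theorem 2:** Attainability follows from Lemmas 6 and 7 by taking a locally uniform limit.

For (8), fix $\theta_0\in\Theta_0$ and $\eta>0$. Multiply $h$ by a constant invertible matrix so that $H'WH=I_2$ at $\theta_0$. Choose a small ball $O_0$ about $\theta_0$, with closure in $O$, on which $|h|<1$ and

$$(1+\eta)^{-1}I\le H'WH\le(1+\eta)I.$$

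Suppose first that $K\subset O_0$. Let $\zeta\in C_c^\infty(O_0)$ take values in $[0,1]$ and equal one near $K$. Let $\chi$ be Lipschitz with $1_K\le\chi\le1$ and with compact support in the interior of $\{\zeta=1\}$. Put $\rho=(\log L)/L$ and

$$u_L(L\theta)=\zeta(\theta)\min\left\{1,\frac{\log|h(\theta)|}{\log\rho}\right\}.$$

Since $R/L=o(\rho)$, we have $u_L=1$ within distance $R$ of $L\operatorname{supp}\chi$ for large $L$.

Define $M(z)$ as the integral of $\zeta^2(\det H'H)^{-1/2}$ over the surface $\{h=z\}$. This function is bounded and continuous. By the coarea formula, the part of $L^{2-k}\mathcal E_L(u_L)$ in which the logarithm is differentiated is at most

$$\frac{1+\eta}{\log^2\rho}\int_{\rho<|z|<1}\frac{M(z)}{|z|^2}\,dz=(1+\eta)\,\kappa\,(M(0)+o(1)).$$

The terms containing $|D\zeta|^2$ or $\lambda$ are $O(\log^{-2}L)$, because $\log^2|z|$ is locally integrable. The cross term is $o(\kappa)$ by Cauchy–Schwarz. So Lemma 5 applies with $c=(1+\eta)M(0)$.

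On $\Theta_0\cap O_0$ we have $(\det H'H)^{-1/2}\le(1+\eta)\sqrt{\det A}$. Letting $\zeta$ decrease to $1_K$ gives (8) with an extra factor $(1+\eta)^2$. For general $K$, cut it into such pieces by a fine grid of cubes whose faces meet $K$ in $\sigma$-null sets. Sum over the pieces and let $\eta\to0$. ■

**Proof of Theorem 3:** The preceding two proofs go through once Lemmas 5 and 6 are established for certified sequences at rate $\gamma_n^c$.

For Lemma 5, note that $\alpha=-2D\cdot g-|g|^2+\varepsilon$ is a positive measure with $\phi*\alpha=\bar\Delta$. Integration by parts and completing the square give $\int u^2d\alpha\le4\mathcal E_L(u)$. In particular, $\alpha$ has uniformly bounded mass on unit balls, so

$$\bar\Delta(y)=\int_{|x-y|\le R}\phi(x-y)\,d\alpha(x)+o(\kappa).$$

Multiply by $\chi(y/L)$, integrate, and apply Lemma 3(c) to $\phi$. This gives

$$\int_S\chi(y/L)\bar\Delta(y)\,d\sigma(y)\le\left((2\pi)^{-r/2}+o(1)\right)4\mathcal E_L(u_L)+o(\kappa L^{k-r}),$$

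which is the required bound by (10).

For Lemma 6, apply Lemma 2 with $q=4\phi_a*\mu$. The resulting sequence is certified. By Lemma 3(b), its gain at $L\theta$, for $\theta\in\Theta_0$, is at least

$$4\,\phi_{1+a}*\mu(L\theta)-\varepsilon\ge\gamma_n^c\left((1+a)^{-r/2}\omega(\theta)-o(1)\right)$$

uniformly. Let $a$ tend to zero slowly. ■

**Proof of Theorem 4:** Take $V=I$. Choose $H$ with orthonormal columns so that $A=H'WH$ is diagonal. Write $H=(H_1,H_2)$, where $H_1'WH_1=\operatorname{diag}(a_1,\dots,a_d)$ and $WH_2=0$. Set $\lambda=1$ and $n=1/\varepsilon$. We use the identity

$$\inf_{u(0)=1}\int_{\mathbb R}\left(a_1u'(z)^2+\tfrac14u(z)^2\right)dz=\sqrt{a_1}.\tag{15}$$

It holds because the integrand is at least $\sqrt{a_1}\,|uu'|$, with equality for $u=\exp(-|z|/(2\sqrt{a_1}))$.

For attainment, let $Y=H_1'X$. The component of $X-\delta$ orthogonal to $H_1$ is centered and independent of $Y$. So $X+H_1m(Y)$ has the same gain as $Y+m(Y)$ has in $d$ dimensions with weight $\operatorname{diag}(a_1,\dots,a_d)$. Apply Theorem 1 with (15), or Theorem 2, to the case $k=r=d$ and $h(\theta)=\theta$. This gives the stated gains. The weight is positive definite, so the construction in Lemmas 2 and 6 gives a continuous $m$.

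For the converse, restrict attention to $H_2'\delta=0$. Then $H_2'X$ has a known distribution and is independent of the other coordinates. Averaging the estimator over it does not increase risk. What remains is a problem on the orthogonal complement of $H_2$ with $d$ linear restrictions, and it satisfies Assumption 1.

If $d=2$, apply (8) to estimators within $o(\gamma_n)$ of the supremum. If $d=1$, apply (6) to such estimators, with test functions $u(z)\zeta(t/j)$, where $z$ and $t$ are the normal and tangential coordinates. As $j\to\infty$, the terms containing derivatives of $\zeta$ become negligible. Then (15) gives $\limsup\Delta^*(\varepsilon)/\gamma_n\le\sqrt{a_1}$. ■
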